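# Exact Weighted Residual Bounds for Proximal Algorithms with a Correction Term

Claude

*Autonomous unpublished manuscript*

**Abstract**

The residuals $g_n$ of Maingé's corrected inertial proximal algorithm are square-summable against polynomial weights. We determine, for arbitrary prescribed proximal indexes $(r_n)$, all the weights $(w_n)$ for which some deterministic resolvent method guarantees $\sum_n w_n\|g_n\|^2\le \operatorname{dist}(x_0,A^{-1}(0))^2$ for every maximally monotone operator $A$ with a zero on an infinite-dimensional Hilbert space. They are exactly the weights for which the Hardy–Knopp inequality $\sum_n w_n/(h_1+\dots+h_n)\le\sum_n r_n^2/h_n$ holds for all positive $(h_n)$. Each of them is achieved by an explicit over-relaxed algorithm with an inertial term and a correction term. For $r_n=n^p$ with $p\ge0$, the best constant for Maingé's weight $n^{2p+1}$ is $2(p+1)$. For $r_n=1$, the weight $(2n+1)/4$ is achievable and cannot be increased at any single index. The only method with fixed coefficients that achieves it is the fast Krasnosel'skiĭ–Mann iteration with $\alpha=3$.

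**Keywords** Monotone inclusion · Accelerated proximal algorithm · Correction term · Oracle complexity · Hardy inequality

## 1 Introduction

### 1.1 The problem

Let $\mathcal H$ be a real Hilbert space. We consider operators such that

$$A:\mathcal H\to2^{\mathcal H}\text{ is maximally monotone},\qquad S:=A^{-1}(0)\neq\emptyset. \tag{1.1}$$

We write $J_{rA}=(I+rA)^{-1}$ and $A_r=r^{-1}(I-J_{rA})$. To approach $S$, Maingé [12] studied schemes of the form

$$z_n=x_n+\theta_n(x_n-x_{n-1})+\gamma_n(z_{n-1}-x_n), \tag{1.2a}$$
$$x_{n+1}=(1-\rho_n)z_n+\rho_nJ_{r_nA}(z_n). \tag{1.2b}$$

The last term in (1.2a) is the correction term. His algorithm CRIPA takes

$$r_n=\lambda(1+k_n),\quad \rho_n=\frac{k_n}{1+k_n},\quad\theta_n=1-\frac{a_1}{bn+\bar c},\quad\gamma_n=1-\frac{a_2}{bn+\bar c},$$

with $k_n$ of order $n^{a/b}$. Its residual $A_\lambda(x_{n+1})$ is equal to

$$g_n:=A_{r_n}(z_n)\in A(p_n),\qquad\text{where } p_n:=J_{r_nA}(z_n).$$

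Under conditions that include $a_2>2b$ and $a_1>a+b+a_2$, he proved that

$$\|g_n\|=o\big((nk_n)^{-1}\big),\qquad\sum_n nk_n^2\|g_n\|^2<\infty. \tag{1.3}$$

The proximal point algorithm (PPA) with the same indexes satisfies $\sum_n r_n^2\|g_n\|^2\le\operatorname{dist}(x_0,S)^2$. The correction scheme thus gains a factor $n$ in the weight. We ask how far this can go: *which weights can be obtained with given indexes, with what constant, and by which algorithms?*

Fix a sequence $(r_n)_{n\ge1}\subset(0,\infty)$. A **resolvent method** is any deterministic rule that chooses $z_n$ as a function of the starting point $x_0$ and of $g_1,\dots,g_{n-1}$, and then evaluates $g_n=A_{r_n}(z_n)$. It has **fixed coefficients** if $z_n=x_0-\sum_{j<n}c_{n,j}g_j$ with real numbers $c_{n,j}$ given in advance. A weight $w=(w_n)_{n\ge1}\subset[0,\infty)$ is **achievable** if some resolvent method satisfies

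$$\sum_{n\ge1}w_n\|g_n\|^2\le\operatorname{dist}(x_0,S)^2\quad\text{for all }x_0\in\mathcal H\text{ and all }A\text{ verifying (1.1)}. \tag{1.4}$$

### 1.2 A short review of earlier work

#### 1.2.1 Accelerated methods

The residual of PPA with a constant index is $\mathcal O(n^{-1/2})$ [5]. For $r_n=1$, Kim [9] and Lieder [11] obtained $\|g_N\|\le\operatorname{dist}(x_0,S)/N$ with two equivalent methods, the second being Halpern's iteration.

Little-$o$ rates and weighted summability were proved in [12], for the fast Krasnosel'skiĭ–Mann iteration [4, 2], and for implicit time-scaled schemes [3]. Sadeghi, Banert and Giselsson [16] interpolate between PPA and Halpern's iteration, and Yuan and Zhang [19] use a moving anchor. To our knowledge, none of these works determines the best constant in a weighted sum such as (1.3).

#### 1.2.2 Lower bounds and uniqueness

For a constant index, Park and Ryu [14] proved that the bound of Kim and Lieder is exactly optimal among deterministic methods. Infinitely many methods with fixed coefficients attain it at a given $N$ [17]. Yoon, Ryu and Grimmer [18] described all of them, and showed that only Halpern's iteration attains it for every $N$.

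Jia, Shehu and Yao [8] gave one instance on which all polynomial methods satisfy $\|g_n\|^2\ge\operatorname{dist}(x_0,S)^2/(nN)$ for $n\le N$. Summed against $w_n=n$, this gives the lower bound $1$ for the constant. The true value turns out to be $2$.

#### 1.2.3 Hardy–Knopp inequalities

Knopp's inequality [10], which is Hardy's inequality for the harmonic mean, reads

$$\sum_n\frac n{h_1+\dots+h_n}\le2\sum_n\frac1{h_n}\qquad(h_n>0),$$

and the constant $2$ is sharp. Proving such inequalities by a scalar recursion goes back to de Bruijn [6] and Redheffer [15]. We claim no novelty for the scalar inequalities below. Our contribution is that they describe exactly what resolvent methods can do.

### 1.3 The algorithm and an overview of the results

#### 1.3.1 Introducing W-CRIPA

With a weight $w$ we associate the recursion

$$m_0=0,\qquad s_n=m_{n-1}+r_n,\qquad m_n=\sqrt{s_n^2-w_n}\qquad(n\ge1). \tag{1.5}$$

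We call $w$ **admissible** if the recursion never breaks down, that is, if $w_n\le s_n^2$ for every $n$. For such a weight we consider the following algorithm.

**(W-CRIPA)**

▷ **Step 1** (initialization): Take $x_0\in\mathcal H$, set $x_1=z_0=x_0$ and $\theta_1=\gamma_1=0$.

▷ **Step 2** (main step): For $n\ge1$, apply (1.2) with

$$\rho_n=1+\frac{r_{n+1}}{r_n},\qquad\theta_{n+1}=\frac{r_{n+1}m_{n-1}}{r_ns_{n+1}},\qquad\gamma_{n+1}=\frac{r_{n+1}}{s_{n+1}}\Big(\frac{s_n}{r_n}-\frac{s_n-m_n}{r_n+r_{n+1}}\Big). \tag{1.6}$$

This is a method with fixed coefficients. Unlike CRIPA, it is over-relaxed.

#### 1.3.2 The main results

Let $\mathcal H$ be infinite-dimensional. Theorem 1 states that a weight is achievable if and only if it is admissible, and that W-CRIPA then achieves it. Equivalently, the best possible worst-case value of $\sum_nw_n\|g_n\|^2/\operatorname{dist}(x_0,S)^2$ is the Hardy constant

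$$C(w):=\sup_{N\ge1}\ \sup_{h_1,\dots,h_N>0}\ \frac{\sum_{n\le N}w_n/(h_1+\dots+h_n)}{\sum_{n\le N}r_n^2/h_n}. \tag{1.7}$$

So the form (1.2), with free relaxation factors, contains an exactly optimal method for every weight with $C(w)<\infty$ and every sequence of indexes.

Theorem 2 concerns positive weights that cannot be increased and for which all the $m_n$ with $n\geq1$ are positive. For these, W-CRIPA is the only optimal method with fixed coefficients. This contrasts with the last-iterate problem. No method, adaptive or not, is optimal for all weights at once (Proposition 2).

Set $T_n=r_1+\dots+r_n$. The choice $m_n=T_n/2$ gives

$$\sum_{n\ge1}r_n(2T_n+r_n)\|g_n\|^2\le4\operatorname{dist}(x_0,S)^2. \tag{1.8}$$

If $T_n\to\infty$ and $r_{n+1}/r_n$ is bounded, this method also converges weakly, with $\|g_n\|=o(1/T_n)$ (Theorem 3). If $T_n\to\infty$ and $\sum_n(r_n/T_n)^2<\infty$, then no weight in (1.8) can be increased, and no other method with fixed coefficients satisfies (1.8) (Theorem 4).

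Randomized methods are not covered by our lower bounds.

### 1.4 Organization of the paper

Section 2 reformulates W-CRIPA and gives two identities. Section 3 treats general weights, and Section 4 treats (1.8). Two technical proofs are deferred to the Appendix. Throughout, $H_n:=h_1+\dots+h_n$. Standard facts on monotone operators are taken from [1].

## 2 Preliminaries on W-CRIPA

In Sections 2.1 and 2.2, we assume that (1.1) holds, that $w$ is admissible, and that the iterates are those of W-CRIPA.

### 2.1 Formulation by means of a moving anchor

Define $v_1=x_0$ and $v_{n+1}=v_n-(s_n-m_n)g_n$.

**Lemma 1** *For $n\ge1$,*

$$x_{n+1}=p_n-r_{n+1}g_n,\qquad s_nz_n=m_{n-1}x_n+r_nv_n. \tag{2.1}$$

*Proof* By (1.2b) we have $z_n-x_{n+1}=(r_n+r_{n+1})g_n$, which gives the first relation. The second holds for $n=1$. If it holds for $n$, then

$$r_n(v_n-x_{n+1})=s_n(z_n-x_{n+1})+m_{n-1}(x_{n+1}-x_n).$$

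Using the definition of $v_{n+1}$ and (1.6), we obtain

$$\frac{r_{n+1}}{s_{n+1}}(v_{n+1}-x_{n+1})=\gamma_{n+1}(z_n-x_{n+1})+\theta_{n+1}(x_{n+1}-x_n)=z_{n+1}-x_{n+1}.$$

This is the second relation for $n+1$. □

### 2.2 An identity for the Lyapunov analysis

We set

$$d_n:=v_n-p_n-s_ng_n=v_{n+1}-p_n-m_ng_n,\qquad\sigma_n:=\langle g_n,d_n\rangle,\qquad\tau_n:=\frac{r_{n+1}}{s_{n+1}}\in(0,1].$$

**Lemma 2** *For $n\ge1$ and $q\in S$, we have $\sigma_n\ge0$ and*

$$p_{n+1}-p_n=\tau_nd_n-r_{n+1}g_{n+1}, \tag{2.2}$$
$$\|v_{n+1}-q\|^2+w_n\|g_n\|^2+2(s_n-m_n)\big(\sigma_n+\langle g_n,p_n-q\rangle\big)=\|v_n-q\|^2. \tag{2.3}$$

*Proof* Lemma 1 gives $z_{n+1}=p_n+\tau_nd_n$, whence (2.2). Since $m_n=(1-\tau_n)s_{n+1}$, it follows that

$$d_{n+1}=d_n+m_ng_n-(p_{n+1}-p_n)-s_{n+1}g_{n+1}=(1-\tau_n)\big(d_n-s_{n+1}(g_{n+1}-g_n)\big).$$

We take the inner product with $g_{n+1}$ and use (2.2) again:

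$$\begin{aligned}\sigma_{n+1}&=(1-\tau_n)\big(\sigma_n+\langle g_{n+1}-g_n,\,d_n-s_{n+1}g_{n+1}\rangle\big)\\&=(1-\tau_n)\big(\sigma_n+\tau_n^{-1}\langle g_{n+1}-g_n,\,p_{n+1}-p_n\rangle\big).\end{aligned}$$

As $d_1=0$ and $A$ is monotone, induction yields $\sigma_n\ge0$.

For (2.3), expand $\|v_n-q-(s_n-m_n)g_n\|^2$. Then use $v_n-q=d_n+s_ng_n+(p_n-q)$ and $2s_n(s_n-m_n)-(s_n-m_n)^2=w_n$. □

### 2.3 A scalar identity

For any weight $w$ and $h_1,\dots,h_N>0$, put

$$E_N(h):=\sum_{n\le N}\frac{r_n^2}{h_n}-\sum_{n\le N}\frac{w_n}{H_n}.$$

**Lemma 3** *If (1.5) defines $m_0,\dots,m_{N-1}$, then*

$$E_N(h)=\frac{s_N^2-w_N}{H_N}+\sum_{n=2}^N\frac{(m_{n-1}H_n-s_nH_{n-1})^2}{h_nH_{n-1}H_n}. \tag{2.4}$$

*Proof* We have $r_1^2/h_1=s_1^2/H_1$. For $n\ge2$, the relations $s_n=m_{n-1}+r_n$ and $H_n=H_{n-1}+h_n$ give

$$\frac{r_n^2}{h_n}=\frac{s_n^2}{H_n}-\frac{m_{n-1}^2}{H_{n-1}}+\frac{(m_{n-1}H_n-s_nH_{n-1})^2}{h_nH_{n-1}H_n}.$$

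Sum these equalities and use $s_n^2-m_n^2=w_n$ for $n<N$. □

## 3 The general case of weights

### 3.1 Main estimates

#### 3.1.1 The upper estimate

**Lemma 4** *In any real Hilbert space, under (1.1) and for admissible $w$, W-CRIPA satisfies*

$$\sum_{n<N}w_n\|g_n\|^2+s_N^2\|g_N\|^2\le\operatorname{dist}(x_0,S)^2\qquad(N\ge1). \tag{3.1}$$

*In particular it satisfies (1.4).*

*Proof* Let $q\in S$. We have $s_n\ge m_n$, $\sigma_n\ge0$ and $\langle g_n,p_n-q\rangle\ge0$. Hence (2.3) gives

$$\sum_{n<N}w_n\|g_n\|^2+\|v_N-q\|^2\le\|x_0-q\|^2.$$

Moreover $\langle g_N,v_N-q\rangle\ge s_N\|g_N\|^2$, so that $s_N\|g_N\|\le\|v_N-q\|$. This proves (3.1), and (1.4) follows from $w_N\le s_N^2$. □

#### 3.1.2 The lower estimate

We now show that any decreasing sequence of residual norms can be forced, at an explicit cost in the initial distance. The construction is a resisting oracle in the sense of Nemirovski and Yudin [13], as in [14]. The idea of prescribing a whole residual curve comes from the theory of GMRES [7].

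Let $\mathcal H$ be infinite-dimensional and $x_0=0$. Fix $N\in\mathbb N\cup\{\infty\}$ and positive numbers $(h_n)_{n\le N}$ with $\sum_nr_n^2/h_n<\infty$. Given a resolvent method, we answer its queries one at a time.

When $z_n$ is revealed, choose a unit vector $e_n$ orthogonal to $z_1,\dots,z_n$ and to $e_1,\dots,e_{n-1}$. Set

$$b_n=\frac{e_n}{\sqrt{h_n}},\qquad V_n=\operatorname{span}\{b_1,\dots,b_n\},\qquad q_n=-\sum_{j\le n}r_jb_j,\qquad\hat g_n=\frac1{H_n}\sum_{j\le n}h_jb_j.$$

Let $B$ be the antisymmetric bilinear form given by $B(b_i,b_j)=r_j/h_j$ for $i<j$. Our answer is the vector $g_n\in V_n$ such that

$$B(g_n,y)+r_n\langle g_n,y\rangle=\langle z_n-q_n,y\rangle\qquad\text{for all }y\in V_n. \tag{3.2}$$

It exists and is unique, because the bilinear form on the left is coercive on $V_n$.

**Proposition 1** *There is a maximally monotone operator $A$ with affine graph such that $g_n=A_{r_n}(z_n)$ for all $n\le N$. It has a zero $q$, and*

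$$\|q\|^2=\sum_{n\le N}\frac{r_n^2}{h_n},\qquad\|g_n\|^2=\frac1{H_n}+\|g_n-\hat g_n\|^2\quad(n\le N). \tag{3.3}$$

*Proof* Write $g_n=\sum_{j\le n}\alpha_jb_j$. Taking $y=b_n$ in (3.2) gives $(r_n/h_n)\sum_j\alpha_j=r_n/h_n$, so $\sum_j\alpha_j=1$. Therefore $\langle g_n,\hat g_n\rangle=1/H_n=\|\hat g_n\|^2$, which yields the second equality in (3.3).

Put $q=-\sum_{n\le N}r_nb_n$, which satisfies the first equality, and put $p_n=z_n-r_ng_n$. We claim that

$$\langle p_n-q,b_k\rangle=B(g_n,b_k)\qquad\text{for all }n,k\le N. \tag{3.4}$$

For $k\le n$ this is (3.2), since $q-q_n$ is orthogonal to $V_n$. For $k>n$, the vector $b_k$ is orthogonal to $z_n$ and to $g_n$, so the left side is $r_k/h_k$. The right side is $(r_k/h_k)\sum_j\alpha_j=r_k/h_k$.

Let $G\subset\mathcal H\times\mathcal H$ be the linear span of the pairs $(p_n-q,g_n)$. By (3.4), every $(p,g)\in G$ satisfies $\langle p,g\rangle=B(g,g)=0$. Hence $L(p+g):=p-g$ defines a linear isometry on a subspace of $\mathcal H$. Extend it by continuity, and by zero on the orthogonal complement, to a linear nonexpansive map on $\mathcal H$. By Minty's theorem,

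$$\Big\{\Big(q+\tfrac12(y+Ly),\ \tfrac12(y-Ly)\Big):y\in\mathcal H\Big\}$$

is the graph of a maximally monotone operator $A$. This graph contains $(q,0)$ and all the pairs $(p_n,g_n)$. Thus $g_n=A_{r_n}(z_n)$, and by induction the method, run on $A$, makes exactly the queries $z_n$. □

Consequently, if a method satisfies (1.4) and $N$ is finite, then its answers in this construction obey

$$\sum_{n\le N}w_n\|g_n-\hat g_n\|^2\le E_N(h). \tag{3.5}$$

### 3.2 Main results

#### 3.2.1 The achievable weights

**Theorem 1** *Let $\mathcal H$ be infinite-dimensional, $(r_n)\subset(0,\infty)$ and $(w_n)\subset[0,\infty)$. The following statements are equivalent:*

*(i) $w$ is achievable;*

*(ii) $\displaystyle\sum_{n\le N}\frac{w_n}{h_1+\dots+h_n}\le\sum_{n\le N}\frac{r_n^2}{h_n}$ for all $N$ and all $h_1,\dots,h_N>0$;*

*(iii) $w$ is admissible.*

*When they hold, W-CRIPA satisfies (1.4). For an arbitrary weight $w$,*

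$$\inf_{\text{methods}}\ \sup_{A,\ x_0\notin S}\ \frac{\sum_nw_n\|g_n\|^2}{\operatorname{dist}(x_0,S)^2}=C(w).$$

*If $0<C(w)<\infty$, the infimum is attained by W-CRIPA with the weight $w/C(w)$.*

*Proof* Lemma 4 gives (iii)⇒(i), and (3.5) gives (i)⇒(ii).

Suppose that (iii) fails, and let $N$ be the first index with $w_N>s_N^2$. Assume first that $m_1,\dots,m_{N-1}>0$. Define

$$H_1=1,\qquad H_n=\frac{s_n}{m_{n-1}}H_{n-1}\quad(2\le n\le N). \tag{3.6}$$

This sequence is increasing, so the $h_n$ are positive. By (2.4), $E_N(h)=(s_N^2-w_N)/H_N<0$, and (ii) fails.

In general, replace $w$ by $(1-\varepsilon)w$ with $0<\varepsilon<1$. By induction, the new recursion satisfies $s_n^\varepsilon\ge s_n$ for $n\le N$, and $(m_n^\varepsilon)^2\ge\varepsilon s_n^2>0$ for $1\le n<N$. By continuity it still breaks down at $N$ when $\varepsilon$ is small. So (ii) fails for $(1-\varepsilon)w$, and therefore for $w$.

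Finally, Proposition 1 shows that the worst-case ratio of every method is at least $C(w)$. (If $\operatorname{dist}(x_0,S)=0$ for the operator constructed there, move $x_0$'s role to the guarantee (1.4), which is then violated by every constant.) If $0<C(w)<\infty$, then $w/C(w)$ satisfies (ii), and Lemma 4 gives the reverse inequality. The case $C(w)=0$ means $w=0$. □

In the minimax formula, a method that produces a positive weighted sum for some $x_0\in S$ is understood to have infinite worst-case ratio. With this convention the formula is just the equivalence (i)⇔(ii) applied to multiples of $w$.

The two classical estimates are special cases. For $w_n=r_n^2$ we get $m_n=0$, and the queries of W-CRIPA are those of PPA. For $r_n=1$ and a weight concentrated at $N$, admissibility means $w_N\le N^2$, and the first $N$ queries are those of Halpern's iteration. This recovers [9, 11, 14].

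**Remark 1** The implication (i)⇒(ii) persists in the following larger models.

(a) The method may choose its $n$-th index adaptively in $(0,r_n]$. The construction only uses indexes that have already been chosen, and smaller indexes decrease $\|q\|$.

(b) The method may output any point $y_n$ after step $n$ and be judged by $\operatorname{dist}(0,Ay_n)$. To see this, insert after each step an extra query $A_\varepsilon(y_n)$, with corresponding value $h=\varepsilon$. Since $\|A_\varepsilon(y_n)\|\le\operatorname{dist}(0,Ay_n)$, Proposition 1 gives $\sum_{n\le N}w_n/(H_n+n\varepsilon)\le\sum_{n\le N}r_n^2/h_n+N\varepsilon$. Now let $\varepsilon\to0$.

#### 3.2.2 Uniqueness of the optimal method

As in [18], the next proof examines the case of equality on a hard instance. Here a limiting argument is needed, because an extremal instance need not exist.

**Theorem 2** *Let $\mathcal H$ be infinite-dimensional, let $w$ be admissible, and let $K\ge2$. Assume that:*

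*(a) $w_1,\dots,w_K>0$ and $m_1,\dots,m_{K-1}>0$;*

*(b) increasing $w_K$ by any positive amount destroys admissibility (as happens, for instance, when $m_K=0$).*

*Then every method with fixed coefficients that satisfies (1.4) has the same coefficients $c_{n,j}$, $n\le K$, as W-CRIPA.*

*Proof* Let $\varepsilon>0$. By Theorem 1, statement (ii) holds for $w$, but by (b) it fails once $w_K$ is replaced by $w_K+\varepsilon$. Hence there are $N\ge K$ and $h^\varepsilon\in(0,\infty)^N$ with $E_N(h^\varepsilon)<\varepsilon/H_K^\varepsilon$. By homogeneity we may take $H_K^\varepsilon=1$.

All the terms in (2.4) are nonnegative, and $h_n^\varepsilon\le H_n^\varepsilon\le1$ for $n\le K$. Therefore

$$(m_{n-1}H_n^\varepsilon-s_nH_{n-1}^\varepsilon)^2<\varepsilon\qquad(2\le n\le K).$$

By downward induction, $H_n^\varepsilon\to H_n^*$ as $\varepsilon\to0$, where $H_K^*=1$ and $H_{n-1}^*=(m_{n-1}/s_n)H_n^*$. By (a), the corresponding $h_1^*,\dots,h_K^*$ are positive.

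Now take a method with fixed coefficients that satisfies (1.4). In the construction of Section 3.1.2 its queries satisfy $z_n\in V_{n-1}$. We may thus use one orthonormal sequence $(e_n)$ for all $h$ and all such methods. By (3.2), the answers $g_1,\dots,g_K$ are then continuous functions of $(h_1,\dots,h_K)$.

Apply (3.5) to $h^\varepsilon$ and let $\varepsilon\to0$. Since $w_n>0$, we obtain $g_n=\hat g_n$ for all $n\le K$ when $h=h^*$. Equation (3.2) then determines $z_n\in V_{n-1}$, independently of the method. Finally $z_n=-\sum_{j<n}c_{n,j}\hat g_j$, and the $\hat g_j$ are linearly independent. So the $c_{n,j}$ are determined. W-CRIPA is one such method, which concludes the proof. □

Adaptivity does not remove the need to choose a weight.

**Proposition 2** *Let $\mathcal H$ be infinite-dimensional. For any $(r_n)$, there are two achievable weights such that no resolvent method satisfies (1.4) for both.*

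*Proof* Fix $m_1\in(0,r_1)$ and two distinct values of $m_2\in(0,s_2)$, and take $m_3=0$. This defines two admissible weights, with $w_n=s_n^2-m_n^2>0$ for $n\le3$ and $w_n=0$ afterwards.

For each of them, define $H_1,H_2,H_3$ by (3.6), so that $E_3(h)=0$. The two choices differ only in $H_3$. Hence the two constructions can be run identically until $z_3$ is revealed.

For a method satisfying both estimates, (3.5) forces $g_3=\hat g_3$ in each construction. Then (3.2), with $n=3$ and $y=b_1$, gives $\langle z_3,b_1\rangle=-r_1-r_2/H_3$. This cannot hold for two values of $H_3$. □

## 4 W-CRIPA with the weight of Knopp's type

The weight

$$w_n^*:=\tfrac14r_n(2T_n+r_n)$$

is admissible. Indeed, (1.5) gives

$$m_n=\tfrac12T_n,\qquad s_n=\tfrac12(T_n+r_n),\qquad s_n-m_n=\tfrac12r_n. \tag{4.1}$$

We denote the corresponding algorithm by W-CRIPA\*.

### 4.1 Convergence and optimality

**Theorem 3** *In any real Hilbert space and under (1.1), W-CRIPA\* satisfies (1.8) and*

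$$\|g_n\|\le\frac{2\operatorname{dist}(x_0,S)}{T_n+r_n}.$$

*Assume in addition that $T_n\to\infty$ and $\sup_nr_{n+1}/r_n<\infty$. Then $(x_n)$, $(z_n)$ and $(p_n)$ converge weakly to the same element of $S$, and*

$$\|g_n\|=o\Big(\frac1{T_n}\Big),\qquad\|x_{n+1}-x_n\|=o\Big(\frac{r_n}{T_n}\Big),\qquad\sum_n\frac{T_n}{r_n}\|x_{n+1}-x_n\|^2<\infty.$$

**Theorem 4** *Let $\mathcal H$ be infinite-dimensional. Assume that $T_n\to\infty$ and $\sum_n(r_n/T_n)^2<\infty$. Then the only achievable weight $w\ge w^*$ is $w^*$ itself. Moreover, W-CRIPA\* is the only method with fixed coefficients that satisfies (1.8) for all $A$ verifying (1.1) and all $x_0$.*

Both theorems are proved in the Appendix.

### 4.2 Consequences

Throughout this subsection, $\mathcal H$ is infinite-dimensional.

**Corollary 1** *Let $M:=\sup_NT_N^{-2}\sum_{n\le N}w_n$. Then $M\le C(w)\le4M$. If $M=\infty$, then for every resolvent method there is an operator verifying (1.1) on which $\sum_nw_n\|g_n\|^2=\infty$.*

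*Proof* Taking $h_n=r_n$ in (1.7) gives $C(w)\ge M$. Next, $(1/H_n)$ is decreasing and $T_n^2-T_{n-1}^2\le4w_n^*$. Abel summation and Theorem 1 thus give

$$\sum_{n\le N}\frac{w_n}{H_n}\le M\sum_{n\le N}\frac{T_n^2-T_{n-1}^2}{H_n}\le4M\sum_{n\le N}\frac{r_n^2}{h_n}.$$

If $M=\infty$, choose $N_1<N_2<\cdots$ with $\sum_{n\le N_k}w_n\ge k2^kT_{N_k}^2$. Define $h_n$ by

$$\frac{r_n}{h_n}=\sum_{k:\,N_k\ge n}\frac{2^{-k}}{T_{N_k}}.$$

Then $\sum_nr_n^2/h_n=1$, and $H_n\le2^kT_{N_k}^2$ for $n\le N_k$. Hence $\sum_nw_n/H_n\ge k$ for every $k$. Proposition 1 with $N=\infty$ concludes the proof. □

For the indexes of CRIPA, the partial sums of $nk_n^2$ are of order $T_N^2$. So the weight in (1.3) cannot be multiplied by any sequence tending to infinity, whichever resolvent method is used. For power indexes we obtain the exact constant.

**Corollary 2** *Let $p\ge0$ and $r_n=n^p$. Then W-CRIPA\* satisfies*

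$$\sum_nn^{2p+1}\|g_n\|^2\le2(p+1)\operatorname{dist}(x_0,S)^2,$$

*and no resolvent method guarantees a smaller constant.*

*Proof* The estimate follows from (1.8) and $T_n\ge n^{p+1}/(p+1)$. For $h_n=n^{2p+1}$ we have $H_n\sim n^{2p+2}/(2p+2)$. The numerator in (1.7) is then asymptotic to $2(p+1)\ln N$, and the denominator to $\ln N$. □

When the index is constant, (1.6) and (4.1) reduce to

$$\rho_n=2,\qquad\theta_n=1-\frac3{n+1},\qquad\gamma_n=1-\frac{3/2}{n+1}\qquad(n\ge2).$$

In the notation of [12], this means $a_1=3b$ and $a_2=3b/2$. Both the relaxation factor and $a_2$ lie outside the range analyzed there.

The nonexpansive maps on $\mathcal H$ are exactly the maps $F=2J_A-I$ with $A$ maximally monotone. For $r_n=1$ we then have $z_n-Fz_n=2g_n$, and Theorems 3 and 4 take the following form.

**Corollary 3** *Let $z_0=z_1=x_0$ and*

$$z_{n+1}=z_n+\frac3{2(n+2)}(Fz_n-z_n)+\frac{n-1}{n+2}(Fz_n-Fz_{n-1})\qquad(n\ge1). \tag{4.2}$$

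*For every nonexpansive $F:\mathcal H\to\mathcal H$ with a fixed point,*

$$\sum_{n\ge1}(2n+1)\|z_n-Fz_n\|^2\le16\operatorname{dist}(x_0,\operatorname{Fix}F)^2.$$

*No deterministic method using one evaluation of $F$ per step guarantees this estimate with even one of the coefficients $2n+1$ increased. Among methods with fixed coefficients, only (4.2) guarantees it.*

Recursion (4.2) is the fast Krasnosel'skiĭ–Mann iteration of Boţ and Nguyen [4] with $\alpha=3$, $s=1$ and counter $k=n-1$. Corollary 3 characterizes it by an exact optimality property.

## Appendix

### Proof of Theorem 3

The first two estimates follow from Lemma 4 and (4.1). Summing (2.3) also gives

$$\sum_nr_n\big(\sigma_n+m_n\|g_n\|^2\big)<\infty. \tag{A.1}$$

Assume now that $T_n\to\infty$ and $r_{n+1}\le\Lambda r_n$ for all $n$.

**(a) The anchor approaches the iterates.** Put $y_n:=v_{n+1}-p_n=d_n+m_ng_n$. By (2.2) and (4.1),

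$$y_{n+1}-\tfrac12r_{n+1}g_{n+1}=y_n-\tau_nd_n.$$

The squared norm of the left side is at least $\|y_{n+1}\|^2-r_{n+1}(\sigma_{n+1}+m_{n+1}\|g_{n+1}\|^2)$. That of the right side is at most $\|y_n\|^2-\tau_n\|d_n\|^2$, because $\langle y_n,d_n\rangle\ge\|d_n\|^2$ and $\tau_n\le1$. Thus

$$\|y_{n+1}\|^2+\tau_n\|d_n\|^2\le\|y_n\|^2+r_{n+1}\big(\sigma_{n+1}+m_{n+1}\|g_{n+1}\|^2\big).$$

By (A.1), the sequence $(\|y_n\|)$ converges and $\sum_n\tau_n\|d_n\|^2<\infty$. Since $\tau_nm_n^2\le r_{n+1}m_n\le\Lambda r_nm_n$, we also have $\sum_n\tau_n\|m_ng_n\|^2<\infty$. Hence

$$\sum_n\tau_n\|y_n\|^2<\infty. \tag{A.2}$$

Now $\tau_n\ge r_{n+1}/T_{n+1}$, and $\sum_nr_n/T_n=\infty$ by the Abel–Dini theorem. Therefore $y_n\to0$. Since $\sigma_n\ge0$, we have $m_n\|g_n\|\le\|y_n\|$, and so $T_n\|g_n\|\to0$.

**(b) Weak convergence.** By (2.3), $(\|v_n-q\|)$ is nonincreasing for every $q\in S$. We have $v_{n+1}-p_n\to0$, $g_n\to0$ and $g_n\in A(p_n)$. The graph of $A$ is sequentially closed in the weak × strong topology, so every weak cluster point of $(v_n)$ lies in $S$.

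By Opial's lemma, $(v_n)$ converges weakly to an element of $S$, and so does $(p_n)$. The same holds for $z_n=p_n+r_ng_n$ and $x_{n+1}=p_n-r_{n+1}g_n$, since $r_n\|g_n\|\le T_n\|g_n\|\to0$.

**(c) The velocity.** For $n\ge2$, Lemma 1 gives

$$x_{n+1}-x_n=\tau_{n-1}(y_{n-1}+r_ng_{n-1})-(r_n+r_{n+1})g_n.$$

Here $\tau_{n-1}\le2r_n/T_n$ and $r_n\|g_{n-1}\|\le2\Lambda m_{n-1}\|g_{n-1}\|\le2\Lambda\|y_{n-1}\|$. Consequently

$$\|x_{n+1}-x_n\|\le\frac{r_n}{T_n}\Big(2(1+2\Lambda)\|y_{n-1}\|+(1+\Lambda)T_n\|g_n\|\Big).$$

The two remaining claims follow from (a), (A.2) and (1.8). □

### Proof of Theorem 4

Suppose that $w'\ge w^*$ is achievable and differs from $w^*$, first at the index $k$. By Theorem 1 it is admissible. Let $(m_n')$ and $(s'_n)$ be its sequences (1.5), and let $(m_n)$ and $(s_n)$ be given by (4.1). By induction, $m_n'<m_n$ for $n\ge k$. Hence

$$\eta_n:=1-(m_n'/m_n)^2\in(0,1]\qquad(n\ge k).$$

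We use $w'_{n+1}\ge w^*_{n+1}$ and the inequality $1-\sqrt{1-\eta}\ge\eta/2+\eta^2/8$:

$$\begin{aligned}m_{n+1}^2\eta_{n+1}&\ge s_{n+1}^2-(s_{n+1}')^2=m_n^2\eta_n+2r_{n+1}(m_n-m_n')\\&\ge m_ns_{n+1}\eta_n+\tfrac14r_{n+1}m_n\eta_n^2.\end{aligned}$$

Set $t_n:=r_{n+1}/T_{n+1}\in(0,1)$. By (4.1), the last inequality reads

$$\eta_{n+1}\ge(1-t_n^2)\eta_n+\tfrac12t_n(1-t_n)\eta_n^2.$$

Since $\sum_nt_n^2<\infty$, it follows first that $\eta_n\ge c:=\eta_k\prod_{j\ge k}(1-t_j^2)>0$. Using $\eta_n\le1$, we then obtain

$$\eta_{n+1}-\eta_n\ge\tfrac12c^2t_n-\tfrac32t_n^2.$$

But $\sum_nt_n=\infty$, because $T_n\to\infty$. So $\eta_n\to\infty$, which is a contradiction. This proves the first assertion.

Thus $w^*$ satisfies assumption (b) of Theorem 2 for every $K$. Assumption (a) holds by (4.1) and the positivity of $w^*$. The second assertion follows. □
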